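# A SHORT PROOF OF OPTIMALITY FOR ARTHUR'S LEARNING ALGORITHM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper gives a short proof of the long-run optimality theorem for Arthur's (1990) learning algorithm. The theorem asserts that when total strength is held at $Ct$, choice converges to the best action with probability one. As printed it is false. It holds exactly when $C$ is at least the second-highest expected payoff, and the paper proves it throughout this range, boundary included, assuming only nonnegative payoffs with finite means and a unique best action. The proof consists of one conditional expectation and one use of the supermartingale convergence theorem, and it also gives a rate.

The paper shows as well that lock-in to an inferior action can occur everywhere outside this range, and that under Arthur's assumptions choice converges, for every $C$, to the best action that is tried infinitely often.

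## INTRODUCTION

An agent who repeats what has paid well will drift toward her best action. But she learns about that action only by trying it, and if it falls out of favor early she may never try it again. How slowly must she learn to be safe from this?

Arthur (1990) posed the question for an algorithm that attaches a strength to each action and rescales the strengths to total $Ct^\nu$ at time $t$. His Theorem 1 says that for $\nu<1$ an inferior action can take over. His main result, Theorem 2, says that for $\nu=1$ the best action takes over with probability one.

The second statement needs a correction, because the constant $C$ matters. Below I give an example that satisfies all of Arthur's hypotheses and in which, with probability at least 1/4, the best action is never tried.[1] The most that can be proved is therefore the theorem's conclusion for every $C$ at which it is true, and that is what I prove.

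Existing proofs of results of this kind come in stages. They show that the probability of the best action tends to 0 or 1, that it becomes large relative to the step size, and that from there it is unlikely to collapse. Are these separate stages needed? For Arthur's algorithm they are not. The *odds against the best action* satisfy a single inequality, valid at all times and in all states, from which the whole theorem follows.

Section 2 sets out the algorithm, derives this inequality, and states the results. Section 3 compares the argument with earlier ones. The proofs are completed in the Appendix.

---

[1] Arthur's Lemma 1 excludes inferior vertices by a theorem of Pemantle (1990). That theorem needs the noise to be nondegenerate near the point to be excluded, and here the noise vanishes at every vertex. Hopkins and Posch (2005) point out this difficulty with boundary points. As I recall, they and Beggs (2005) also note that the size of $C$ matters in Arthur's model, though I have not been able to check their exact statements. For two actions with payoffs 0 or 1, the exact threshold is due to Lamberton, Pagès and Tarrès (2004). I claim no priority for the correction. The contribution here is the proof.

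## 2. THE ALGORITHM AND ITS LONG-RUN BEHAVIOR

### A. The Algorithm

There are $N\ge2$ actions. The payoff vectors $\Phi_1,\Phi_2,\dots$ are independent copies of a vector $\Phi$ whose components are nonnegative, with finite means $\phi(i)=E[\Phi(i)]$. Number the actions so that

$$\phi(1)\ge\phi(2)\ge\dots\ge\phi(N).$$

Fix $C>0$ and $0\le\nu\le1$, and put $C_t=Ct^\nu$. At time $t\ge1$ the agent has choice probabilities $p_t$ and strengths $S_t=C_tp_t$, where $p_1$ is given and strictly positive.[2] Using a randomization independent of the payoffs, she draws an action $J_t$ from $p_t$ and receives $B_t=\Phi_t(J_t)$. She adds this payoff to the chosen action's strength and rescales the strengths to total $C_{t+1}$. With $e_j$ the $j$th unit vector, this gives

$$p_{t+1}=\frac{S_t+B_t\,e_{J_t}}{C_t+B_t}.\qquad(1)$$

All components of $p_t$ stay positive. I write $E_t$ for expectation given the history before the choice at time $t$.

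---

[2] I start the clock at 1 so that $C_t>0$. A preliminary step from arbitrary positive strengths $S_0$ only makes $p_1$ random, and we may condition on it.

### B. Dynamics of the Odds

Let $x_t=S_t(1)$ be the strength of the best action. The odds against that action are

$$R_t=\frac{1-p_t(1)}{p_t(1)}=\frac{C_t-x_t}{x_t}.$$

Rescaling does not affect odds, so

$$R_{t+1}-R_t=\begin{cases}-R_t\,B_t/(x_t+B_t)&\text{if }J_t=1,\\[2pt] B_t/x_t&\text{if }J_t\ne1.\end{cases}$$

Define

$$g(x)=E\left[\frac{x\,\Phi(1)}{x+\Phi(1)}\right],\qquad x>0.$$

The first case has probability $x_t/C_t$, so it contributes exactly $-R_t\,g(x_t)/C_t$ to the expected change. The second has probability $(C_t-x_t)/C_t$ and mean payoff at most $\phi(2)$, so it contributes at most $R_t\,\phi(2)/C_t$. Therefore

$$E_t[R_{t+1}]\le R_t\left(1+\frac{\phi(2)-g(x_t)}{C_t}\right).\qquad(2)$$

We can read $g(x)$ as the *effective payoff* of the best action when its strength is $x$. Provided $\phi(1)>0$, the function $g$ is positive and increasing, and by monotone convergence $g(x)\to\phi(1)$ as $x\to\infty$.

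### C. Optimality and Lock-in

Inequality (2) suggests where the threshold lies. Take $\nu=1$. Even with no help from $g$, the odds grow at most like $t^{\phi(2)/C}$, while total strength grows like $t$. So if $C\ge\phi(2)$, the best action's strength cannot dwindle to zero. Its effective payoff is then bounded away from zero, which drives its strength to infinity. This in turn raises its effective payoff to $\phi(1)$, and the odds fall to zero. If $C<\phi(2)$, on the other hand, a run of second-best choices can continue forever.

The precise statements are as follows.

**Theorem 1.** *Suppose that $\nu<1$ and $\phi(j)>0$, or that $\nu=1$ and $\phi(j)>C$. Then with positive probability action $j$ is chosen at every time and $p_t\to e_j$.*

**Theorem 2.** *Suppose that $\nu=1$ and $\phi(1)>\phi(2)$. Then $p_t\to e_1$ with probability one if and only if $C\ge\phi(2)$. In that case, with probability one,*

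$$1-p_t(1)\le t^{-(\phi(1)-\phi(2))/C+o(1)}.$$

Arthur assumes that payoffs are bounded above and away from zero and that all means are distinct. Neither theorem needs this.

What remains of his claim below the threshold? A third result, not used in proving the other two, shows that the algorithm can fail only by abandoning the best action altogether.

**Theorem 3.** *Suppose that $\nu=1$, payoffs are bounded, and their means are distinct. Then for every $C>0$, with probability one, $p_t$ converges to the vertex of the best action among those chosen infinitely often.*

**Example.** Let two actions pay 3 and 2 with certainty, and take $\nu=1$, $C=1$ and $p_1=(1/2,1/2)$. The hypotheses of Arthur's Theorem 2 hold. Choosing action 2 at time $t$ multiplies the probability of action 1 by $t/(t+2)$. So as long as only action 2 has been chosen, $p_t(1)=1/(t(t+1))$. The probability that action 1 is never chosen is thus

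$$\prod_{t\ge1}\left(1-\frac1{t(t+1)}\right)\ \ge\ \frac12\left(1-\sum_{t\ge2}\frac1{t(t+1)}\right)=\frac14 .$$

On this event $p_t\to e_2$.

## 3. EARLIER PROOFS AND BORROWED IDEAS

In what sense is the present proof simpler? Arthur's argument uses a family of supermartingales, an exit theorem from stochastic approximation, and Pemantle's nonconvergence theorem. The more demanding comparison is with the correct proofs that came later.

With two actions and payoffs 0 or 1, recursion (1) at $\nu=1$ is the two-armed bandit algorithm with step $1/(Ct+1)$. Lamberton, Pagès and Tarrès (2004, Corollary 2) obtain its threshold. They show that the limit is 0 or 1, couple the process to one with equally good arms, and exclude the limit 0 through an urn representation, the conditional Borel–Cantelli lemma and variance estimates.

Lamberton and Pagès (2008, Propositions 2 and 3) give another route. It combines the martingale law of large numbers, a tail estimate imported from the 2004 paper, conditional Borel–Cantelli, and the asymptotics of a random product.

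Oyarzun and Ruf (2014, Theorem 2.2) give a criterion that accommodates many actions and general bounded payoffs. It rests on a lemma that the limit is 0 or 1 and on a nonlinear transformation of the process. To apply it, one must show separately that the probability of the best action is unbounded relative to the step size.

These papers cover step sequences and models that I do not treat. For Arthur's algorithm, however, inequality (2) replaces all of these steps. The proof of optimality needs no preliminary convergence result, coupling, stopping time, variance estimate or Borel–Cantelli argument. The boundary case $C=\phi(2)$ and unbounded payoffs require no extra work.

Several ingredients are borrowed. Supermartingales built from ratios of strengths appear, as I recall, in Beggs's (2005) analysis of the model without rescaling, and Jia and Ouyang (2026) use odds ratios as Lyapunov functions for policy gradient in a diffusion bandit. Dividing out a predictable growth factor is the device of Robbins and Siegmund (1971). Lamberton and Pagès (2008, Proposition 4) apply it to $1-p_t(1)$ and obtain, for two arms, the exponent in Theorem 2 on the event that learning succeeds.

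The step I have not seen elsewhere is to retain the exact function $g$, so that (2) is informative however small the strength $x_t$ may be, and then to feed the resulting bound back into itself. Sufficient exploration then follows from the same inequality as convergence.

The proofs of Theorems 1 and 3 are closer to earlier work. The first is Arthur's infinite product, with expectations taken as in Lamberton, Pagès and Tarrès (2004, Proposition 4). The other uses Arthur's grouping of the best $m$ actions and follows Lamberton and Pagès (2008, Proposition 2), who prove the two-armed case, in dividing the choice probability by the step size.

## 4. CONCLUSIONS

Linear growth of total strength guarantees optimal choice exactly when the growth per period is at least the expected payoff of every inferior action. Under that condition, one inequality for the odds gives exploration, convergence and a rate.

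The correction leaves Arthur's empirical conclusion intact. His calibration to human subjects gave $\nu=0$, and there Theorem 1 confirms that lock-in can occur.

## APPENDIX

I use two textbook facts (Williams, 1991, Chapters 11 and 12).

**(F1)** A nonnegative supermartingale converges to a finite limit with probability one. In particular, almost every path is bounded.

**(F2)** If the indicators $I_t$ are determined by the history through time $t$, then with probability one the series $\sum I_t$ and $\sum E_t[I_t]$ converge or diverge together.

The second is needed only for Theorem 3. I begin with lock-in.

**Theorem 1.** *Suppose that $\nu<1$ and $\phi(j)>0$, or that $\nu=1$ and $\phi(j)>C$. Then with positive probability action $j$ is chosen at every time and $p_t\to e_j$.*

**Proof.** By (1), if $j$ has been chosen at all times before $t$, then $1-p_t(j)$ equals

$$a_t=(1-p_1(j))\prod_{s<t}\frac{C_s}{C_s+\Phi_s(j)}<1 .$$

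Given all the payoff vectors, the probability that $j$ is always chosen is therefore $\prod_t(1-a_t)$. It suffices to show that $\sum a_t<\infty$ with probability one, for then this product is positive and $a_t\to0$.

Put $u_s=E[\Phi(j)/(C_s+\Phi(j))]$. By monotone convergence,

$$s\,u_s=E\left[\frac{\Phi(j)}{Cs^{\nu-1}+\Phi(j)/s}\right]$$

tends to $\infty$ if $\nu<1$ and to $\phi(j)/C$ if $\nu=1$. In either case there is $\theta>1$ with $u_s\ge\theta/s$ for all large $s$. By independence,

$$E[a_t]\le\prod_{s<t}(1-u_s)\le\exp\Big(-\sum_{s<t}u_s\Big)=O(t^{-\theta}).$$

So $\sum a_t$ has finite expectation. ◊

Next comes the main theorem.

**Theorem 2.** *Suppose that $\nu=1$ and $\phi(1)>\phi(2)$. Then $p_t\to e_1$ with probability one if and only if $C\ge\phi(2)$. In that case, with probability one, $1-p_t(1)\le t^{-(\phi(1)-\phi(2))/C+o(1)}$.*

**Proof.** Necessity is Theorem 1 with $j=2$. Suppose then that $C\ge\phi(2)$, and put

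$$G_t=\sum_{s<t}\frac{g(x_s)}{Cs}.$$

By (2) and $1+z\le e^z$, the process $R_t\exp\big(G_t-\sum_{s<t}\phi(2)/(Cs)\big)$ is a nonnegative supermartingale. By (F1), almost every path of it is bounded. Fix such a path. Since $\sum_{s<t}1/s\le1+\log t$, there is a finite $K$ such that, for all $t$,

$$R_t\le K\,t^{\phi(2)/C}e^{-G_t}.\qquad(3)$$

Because $\phi(2)\le C$, it follows that

$$\frac{C}{x_t}=\frac{1+R_t}{t}\le\frac1t+Ke^{-G_t}.\qquad(4)$$

Since $G_t\ge0$, (4) gives $x_t\ge C/(1+K)$. Hence $g(x_t)$ is bounded away from zero, and $G_t\to\infty$.

Now (4) gives $x_t\to\infty$. Hence $g(x_t)\to\phi(1)$, and $G_t=(\phi(1)/C+o(1))\log t$.

Finally, (3) gives $1-p_t(1)\le R_t\le t^{-(\phi(1)-\phi(2))/C+o(1)}\to0$. ◊

It remains to describe the limit for arbitrary $C$.

**Theorem 3.** *Suppose that $\nu=1$, payoffs are bounded, and their means are distinct. Then for every $C>0$, with probability one, $p_t$ converges to the vertex of the best action among those chosen infinitely often.*

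**Proof.** Fix $1\le m<N$. Put $q_t=p_t(1)+\dots+p_t(m)$ and $v_t=q_t(1-q_t)$, and let $I_t$ be the indicator of $J_t\le m$. I first show that, with probability one, $\sum q_t=\infty$ implies $q_t\to1$.

By (1),

$$D_t:=(t+1)(q_{t+1}-q_t)=w_t(B_t)(I_t-q_t),\qquad\text{where } w_t(b)=\frac{(t+1)b}{Ct+b}.$$

The variables $w_t(\Phi(i))$ are bounded by a constant $L\ge1$, and their means $\mu_t(i)$ tend to $\phi(i)/C$. Since $\phi(m)>\phi(m+1)$, there are constants $c\in(0,1]$ and $T$ such that, for $t\ge T$,

$$E_t[D_t]\ge v_t\Big(\min_{i\le m}\mu_t(i)-\max_{i>m}\mu_t(i)\Big)\ge2c\,v_t,\qquad E_t[D_t^2]\le L^2v_t .$$

Take $\lambda=c/L^2$, so that $|\lambda D_t|\le1$. From $e^{-z}\le1-z+z^2$ for $|z|\le1$, we get

$$E_t[e^{-\lambda D_t}]\le1-\lambda c\,v_t\le e^{-\lambda c v_t}\qquad(t\ge T).$$

Thus $\exp\big(\lambda\sum_{T\le s<t}(cv_s-D_s)\big)$ is a nonnegative supermartingale. By (F1), on almost every path there is a finite $K$ with $\sum_{s<t}D_s\ge c\sum_{s<t}v_s-K$ for all $t$. Summing the identity $(s+1)q_{s+1}-sq_s=q_s+D_s$ then gives

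$$q_t\ \ge\ y_t:=\frac1t\Big(\sum_{s<t}(q_s+cv_s)-K\Big).$$

By the definition of $y_t$,

$$(t+1)(y_{t+1}-y_t)=(q_t-y_t)+c\,q_t(1-q_t)\ \ge\ 0.\qquad(5)$$

So $y_t$ is nondecreasing and at most 1. If $\sum q_t=\infty$, then $y_t$ becomes positive, so from some time on $q_t\ge y_t\ge\eta$ for some $\eta\in(0,1]$. The quantity in (5) is then at least $c\eta(1-y_t)$. Since $\sum1/(t+1)$ diverges, this forces $y_t\to1$, and hence $q_t\to1$.

Now $E_t[I_t]=q_t$. By (F2), with probability one, $q_t\to1$ if one of the actions $1,\dots,m$ is chosen infinitely often, and $q_t\to0$ otherwise. This holds for all $m$ simultaneously, and trivially for $m=0$ and $m=N$. Let $k$ be the best action chosen infinitely often. Taking $m=k$ and $m=k-1$ and subtracting gives $p_t(k)\to1$. ◊
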